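# Worst-case capacity guarantees for the Continuous Energy-Constrained Scheduling Problem with an energy tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $n$ non-preemptive tasks with time windows that share a resource of capacity $B$. The rate of a task may vary over time between a positive minimum and a maximum. An arbitrary nonnegative, continuous, piecewise linear efficiency function converts this rate into energy. We allow each task to miss a fraction $\varepsilon$ of its required energy. Under this tolerance, we give a deterministic polynomial-time algorithm that either proves the instance infeasible or returns a schedule of peak $O(\varepsilon^{-2}\log\log n)\,B$ whose total consumption is at most the optimum for capacity $B$. Time windows, rate bounds and non-preemption are respected exactly. The algorithm uses valid inequalities that link many tasks. By contrast, convexifying each task separately leaves a gap of $\Omega(\log n/\log\log n)$. In quasi-polynomial time we reduce the capacity factor to $O(\varepsilon^{-2})$. For small enough $\varepsilon$, no polynomial algorithm achieves a factor below 2 unless P = NP.

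*Keywords:* continuous scheduling, efficiency functions, valid inequalities, linear programming rounding, resource augmentation

## 1. Introduction

The power drawn by an induction furnace or a battery charger can be adjusted while it works, but often cannot be switched off before the operation ends. The continuous energy-constrained scheduling problem (CECSP) models this situation [1, 2, 5].

An instance has tasks $\mathcal A=\{1,\dots,n\}$ and a capacity $B$. Task $i$ has a window $[r_i,d_i)$ with $r_i\ge0$, an energy requirement $W_i>0$, rate bounds $0<b_i^{\min}\le b_i^{\max}$, and an efficiency function $f_i$. We assume that $f_i$ is nonnegative, continuous and piecewise linear on $[b_i^{\min},b_i^{\max}]$, and that all data are rational. A feasible solution consists of start times $st_i$, end times $et_i$ and rate functions $b_i$ such that

$$r_i\le st_i<et_i\le d_i, \tag{1}$$
$$b_i^{\min}\le b_i(t)\le b_i^{\max}\quad\text{for } t\in[st_i,et_i), \tag{2}$$
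$$b_i(t)=0\quad\text{for } t\notin[st_i,et_i), \tag{3}$$
$$\int_{st_i}^{et_i}f_i(b_i(t))\,dt=W_i, \tag{4}$$
$$\sum_i b_i(t)\le B\quad\text{for all } t. \tag{5}$$

One minimizes the *consumption* $\sum_i\int b_i(t)\,dt$. The *peak* of a schedule is the supremum of $\sum_i b_i(t)$.

Deciding feasibility is NP-complete [13], so a polynomial-time guarantee has to relax some constraint.

**Definition.** Let $0<\varepsilon\le1/2$. An *$(\varepsilon,\alpha)$-algorithm* either correctly declares the instance infeasible, or returns a schedule that

- satisfies (1)–(3),
- gives every task $i$ the energy $(1-\varepsilon)W_i$,
- has peak at most $\alpha B$, and
- consumes no more than any feasible solution of the original instance.

The tolerance $\varepsilon$ corresponds to speed augmentation by $1/(1-\varepsilon)$ in machine scheduling. One might try to fix a rate for each task and then use an algorithm for rigid tasks. This can lose a factor $\Omega(n)$.

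**Example 1.** Let $B=2$. Task $k$ has window $[1-4^{-k},1+4^{-k})$, rate bounds $1/n$ and $1$, efficiency $f_k(b)=b$, and $W_k=\frac32\,4^{-k}$. Start each task at its release date. Run it at rate $1/n$ inside the next task's window and at rate 1 elsewhere, until it is complete. This solution is feasible. For $\varepsilon\le1/4$, however, every task needs more than half of its window, so it is in process at time 1. A constant rate must be at least $9/16$. Hence constant rates force a peak of at least $9n/16$.

Work on the CECSP has concentrated on propagation, exact methods and heuristics [2, 5, 13, 14]. Nattaf, Horváth, Kis, Artigues and Lopez [15] strengthen an event-based formulation and describe the on/off polytope of one task. They propose studying all tasks together as the next step. We pursue the question behind that programme: how close to a true schedule can a tractable relaxation get, and which inequalities linking several tasks does it need? We know of no earlier guarantee of the above kind for the CECSP.

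The closest results concern rigid tasks, with $b_i^{\min}=b_i^{\max}$. Randomized rounding [16] gives the capacity factor $O(\log n/\log\log n)$. With equal rates the problem is machine minimization. For it, Chuzhoy, Guha, Khanna and Naor [7] obtain $O((\log n/\log\log n)^{1/2})$, and a recent preprint [8] lowers the exponent to $1/3$. A constant factor announced in [6] was withdrawn. These bounds need no tolerance, so our results do not subsume them. With speed augmentation, Bansal et al. [3] treat one machine at constant speed. Im, Li, Moseley and Torng [9] obtain the factor 2 for machine minimization at speed $1+\varepsilon$, in quasi-polynomial time.

Our main result, Theorem 1, is a polynomial $(\varepsilon,O(\varepsilon^{-2}\log\log n))$-algorithm for the CECSP as defined above. Section 2 presents the relaxation and its valid inequalities. Section 3 rounds it. Section 4 gives a quasi-polynomial $(\varepsilon,O(\varepsilon^{-2}))$-algorithm and two lower bounds.

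## 2. Multi-scale formulation and valid inequalities

We scale so that $B=1$ and restrict all rates to at most 1. If this leaves a task without an admissible rate, the instance is infeasible. Logarithms are binary, $n\ge4$, and $K=\lceil4/\varepsilon\rceil$. We write $|X|$ for the length of a set of times $X$.

To prove validity we fix an arbitrary feasible solution, called the *reference*. In it, task $i$ has duration $p_i^*$, average rate $\rho_i^*$ and consumption $c_i^*=\rho_i^*p_i^*$.

### 2.1. Two simplifications

Let $\hat f_i$ be the least concave majorant of $f_i$ on the admissible rates.

**Lemma 1.** *A piecewise constant schedule can be modified in polynomial time so that each task receives under $f_i$ the energy it previously received under $\hat f_i$. Start times, end times and consumption are unchanged, and the peak grows by at most 1.*

*Proof.* Consider an interval on which all rates are constant. Write the rate of each task in process as $\theta_iu_i+(1-\theta_i)l_i$, with $l_i\le u_i$, so that the value of $\hat f_i$ there is $\theta_if_i(u_i)+(1-\theta_i)f_i(l_i)$. Task $i$ will use rate $u_i$ on a fraction $\theta_i$ of the interval and rate $l_i$ on the rest.

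View the interval as a circle, and lay the high phases consecutively around it by nonincreasing jump $u_i-l_i$. At any time, each lap contributes at most one jump. The jump from the first lap is at most 1. The jump from a later lap is at most the average jump over the preceding lap. The jumps therefore total at most $1+\sum_i\theta_i(u_i-l_i)$. □

From now on $f_i$ denotes the concave majorant. Jensen's inequality gives

$$f_i(\rho_i^*)\,p_i^*\ge W_i. \tag{6}$$

It suffices to deliver *at least* $(1-\varepsilon)W_i$. At the end we apply Lemma 1 and stop each task when it reaches this amount.

Next we remove some easy tasks. Let $\rho_i^\circ$ minimize $\rho/f_i(\rho)$ over the admissible rates with $f_i(\rho)(d_i-r_i)\ge W_i$. If there is no such rate, the instance is infeasible. Put $p_i^\circ=W_i/f_i(\rho_i^\circ)$. By (6), $\rho_i^\circ p_i^\circ\le c_i^*$. In the following two cases we run task $i$ at rate $\rho_i^\circ$ for time $p_i^\circ$.

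- If $\rho_i^\circ\le1/n$, it starts at $r_i$.
- Otherwise, suppose $p_i^\circ\le(d_i-r_i)/(2n^2)$. The release dates and deadlines cut its window into fewer than $2n$ intervals. Divide the longest into $n$ equal parts and run the task in the $i$th part.

Tasks of the second kind never overlap, so the easy tasks have total peak at most 2. Each remaining task satisfies

$$p_i^*\ge c_i^*\ge\rho_i^\circ p_i^\circ>(d_i-r_i)/(2n^3). \tag{7}$$

### 2.2. Options

A *cell* is an interval $[k2^s,(k+1)2^s)$ with $k,s\in\mathbb Z$. Any two cells are nested or disjoint.

An *option* $o$ of task $i$ consists of $q$ consecutive cells of a common length $\sigma$, called its *pieces*. Their union is denoted $I_o$. We require

$$I_o\subseteq[r_i,d_i),\qquad 2\le q\le2K,\qquad \sigma\ge\frac{d_i-r_i}{4Kn^3},$$

and that some admissible rate $\rho$ satisfies $f_i(\rho)|I_o|\ge(1-2/K)W_i$. The least such rate is $\rho_o$, and the *cost* of $o$ is $\rho_o|I_o|$. Pieces of different options are counted separately even when they occupy the same cell.

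Each task has $O(K^2n^3)$ options. Let $\mathcal C$ be the set of cells that occur as pieces, together with a *root* cell $Z_0$ containing all windows. We use variables $x_o\ge0$ with

$$\sum_{o\text{ option of }i}x_o=1 \tag{8}$$

for every task $i$ under consideration. A 0/1 solution is called a *selection*.

The reference defines a selection. Take the power of two $\sigma$ with $K\sigma\le p_i^*<2K\sigma$, and all cells of length $\sigma$ inside the execution interval of task $i$. Their total length is at least $(1-2/K)p_i^*$. By (6) and (7), they form an option of cost at most $c_i^*$.

### 2.3. Volume inequalities

Let $\ell_o(Q)$ be the total length of the pieces of $o$ contained in $Q$. We say that $x$ has *volume bound* $\Gamma$ if

$$\sum_o\rho_o\,\ell_o(Q)\,x_o\le\Gamma|Q|\qquad\text{for all } Q\in\mathcal C. \tag{9}$$

This is a coarse form of energetic reasoning [2]. The reference selection has volume bound $5K$. Indeed, a task with a piece inside $Q$ meets $Q$ and lasts less than $2K|Q|$. All such tasks therefore run within one interval of length $(4K+1)|Q|$.

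Conversely, a volume bound can be turned into a bound on the peak by varying the rates. The argument is the standard one for Carleson packing conditions.

**Lemma 2.** *Suppose a selection has volume bound $\Gamma$. Suppose also that at every time $t$, the minimum rates of the tasks with $t\in I_o$ total at most $\Lambda$. Then these tasks can be scheduled with peak at most $K\Gamma+\Lambda$. Each receives at least $(1-\varepsilon)W_i$ and consumes at most $1-1/K$ times the cost of its option.*

*Proof.* For a selected piece $P$, let $R_P(t)$ be the sum of the rates $\rho_{o'}$ over the selected pieces that lie in $P$ and contain $t$. By (9), $R_P$ exceeds $K\Gamma$ on at most a fraction $1/K$ of $P$.

Run each task on the first $1-1/K$ of its interval $I_o$. Within its piece $P$, use rate $\rho_o$ where $R_P\le K\Gamma$, and the minimum rate elsewhere. The task uses rate $\rho_o$ for time at least $(1-2/K)|I_o|$. It therefore receives at least $(1-2/K)^2W_i\ge(1-\varepsilon)W_i$. The consumption bound is immediate.

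At time $t$, consider the tasks in process whose piece $P\ni t$ has $R_P(t)\le K\Gamma$. Their rates total at most $R_P(t)$ for the largest such piece. The other tasks use at most $\Lambda$. □

### 2.4. Level inequalities

It remains to control the minimum rates. Say that $o$ *covers* $Q$ if one of its pieces contains $Q$. Call a task *small* if $b_i^{\min}\le1/\log n$, and *large* otherwise. We treat the two sets separately.

For the small tasks we minimize cost subject to (8), (9) with $\Gamma=5K$, and the valid inequalities

$$\sum_{o\text{ covers }Q}b_o^{\min}x_o\le1\qquad\text{for all } Q\in\mathcal C. \tag{10}$$

Here and below, an option inherits the parameters of its task.

The *height* $h_i$ of a large task is the largest power of two not exceeding $b_i^{\min}$. Let $1/M$ be the minimum of $1/2$ and all heights. Then $M\le2\log n$, and there are $L=1+\log M\le M$ possible heights.

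For $Z\in\mathcal C$, let $\mathcal A(Z)$ be the set of large tasks whose windows lie in $Z$. We compute a *level* $\varphi(Z)$ for each $Z$, from shorter to longer cells. The system $LP(Z,\lambda)$ has the options of $\mathcal A(Z)$ as variables. It consists of (8), (9) with $\Gamma=5K$, and

$$\sum_{o\text{ covers }Q}h_ox_o\le\lambda-\varphi(Q)\qquad\text{for } Q\in\mathcal C,\ Q\subsetneq Z, \tag{11}$$
$$x_o=0\qquad\text{if } o\text{ has a piece } P\text{ with }\varphi(P)+h_o>\lambda. \tag{12}$$

For $Z\ne Z_0$, let $\varphi(Z)$ be the least $\lambda\in\{0,1/M,\dots,1\}$ for which the system is feasible, and let $x^Z$ be a solution. For the root, put $\varphi(Z_0)=1$ and let $x^{Z_0}$ be a minimum-cost solution of $LP(Z_0,1)$. By (11), $\varphi$ is monotone under inclusion.

**Lemma 3.** *If the instance is feasible, then all levels exist, and $x^{Z_0}$ costs at most $\sum_{i\text{ large}}c_i^*$.*

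*Proof.* Let $H(Z)\le1$ be the maximum over $t$ of the total height of the reference options of $\mathcal A(Z)$ that contain $t$. We show by induction that these options satisfy $LP(Z,\lambda)$ for every $\lambda\ge H(Z)$.

Let $Q\subsetneq Z$. By induction $\varphi(Q)\le H(Q)$. Choose $t\in Q$ attaining $H(Q)$. An option covering $Q$ contains $t$. It is longer than $Q$, so its task is not in $\mathcal A(Q)$. Hence the left side of (11) is at most $H(Z)-H(Q)$. For a 0/1 vector, (11) implies (12). □

If one of the required solutions does not exist, we declare the instance infeasible.

## 3. Rounding results and the polynomial algorithm

Strengthening a relaxation by recursively computed lower bounds on subintervals is an idea of Chuzhoy et al. [7], also used in [6]. Inequalities (11) and (12) are a weighted dyadic version of it. We use two further classical tools: the rounding method of Beck and Fiala [4] and Karp et al. [11], and the moment argument behind the John–Nirenberg inequality [10].

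The new part is the recursion. After rounding $x^Z$, the overloaded cells occupy a very small part of $Z$ and have lower levels. We start afresh inside them, and slow down and move the few outside tasks that would interfere. Finally, we couple the recursions of the different heights. Without this coupling, the analysis would give $(\log\log n)^2$.

### 3.1. Layers and the small tasks

**Lemma 4** (after [4, 11]). *Let $x\ge0$ satisfy (8), and let $A$ be a nonnegative matrix with column sums at most $\Delta$. In polynomial time one can find a selection $y$ in the support of $x$, of no greater cost, with $Ay\le Ax+2\Delta$ in every row.*

*Proof.* Let $F\neq\emptyset$ be the current set of fractional variables. At most $\#F/2$ equations (8) involve $F$. Call a row heavy if its entries on $F$ total more than $2\Delta$. Fewer than $\#F/2$ rows are heavy. So some nonzero direction supported on $F$ preserves (8) and all heavy rows. Follow it, with a sign that does not increase the cost, until another variable becomes integral, and repeat. A row is preserved while it is heavy and changes by at most $2\Delta$ afterwards. □

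Given $x$ and task weights $w_i\in(0,1]$, order the pieces in the support of $x$ by nonincreasing length, breaking ties arbitrarily. For a piece $P$, sum $w_ox_o$ over the earlier pieces that contain $P$. The integer part of this sum is the *layer* of $P$.

**Observation 1.** *The pieces containing a given time have nondecreasing layers in this order. Over those in a single layer, the sum of $w_ox_o$ is at most 2.*

*Proof.* These pieces form a decreasing chain. Their layers are the integer parts of the partial sums of a sequence with terms in $(0,1]$. □

**Lemma 5.** *For the small tasks, one can find a selection with volume bound $17K$ and cost at most the LP value, whose minimum rates total $O(K\log K)$ at every time.*

*Proof.* Use the weights $w_i=b_i^{\min}\log n$. By (10), all layers are at most $\log n$. Define the *rank* of $Q\in\mathcal C$ as $\lfloor\log\#\{Q'\in\mathcal C:Q'\subseteq Q\}\rfloor$. A cell cannot contain two disjoint cells of its own rank. So the cells of one rank split into chains that occupy disjoint intervals.

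Group the pieces by layer and chain. The pieces of a group share a point, so the group has fractional weight at most 2. Apply Lemma 4 with one row for the weight of each group, and with the rows (9) divided by $|Q|$. An option has at most $2K$ pieces, and $\sum_{Q\supseteq P}|P|/|Q|\le2$ for every piece $P$. We may therefore take $\Delta=2K+4K$. This gives the volume bound, and each group gets weight at most $13K$.

Along the pieces containing a time $t$, layers never decrease and ranks never increase. These pieces thus belong to at most $1+\log n+\log\#\mathcal C=O(\log(Kn))$ groups. Dividing their total weight by $\log n$ proves the claim. □

### 3.2. Rounding one height in one cell

Set

$$\gamma=29K,\qquad \delta=\frac1{4K\gamma M^3},\qquad \kappa=\lceil\log(6/\delta)\rceil=O(\log K+L).$$

Fix $Z\in\mathcal C$ and a height $h$. Restrict $x^Z$ to the tasks of height $h$, and form layers with all weights equal to 1. Lemma 4 yields a selection $y^{Z,h}$ of no greater cost with three properties.

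- **(R1)** It has volume bound $\gamma$.
- **(R2)** For each $Q\in\mathcal C$, the selected pieces of one layer that lie in $Q$ have total length at most $\gamma|Q|$.
- **(R3)** At most $\gamma$ selected pieces of one layer have a given left endpoint. The same holds for right endpoints.

Indeed, divide the rows for (R1) and (R2) by $|Q|$. Each of the three families then has column sums at most $4K$, so rounding adds at most $24K$. Before rounding, the rows have values at most $5K$, $2$ and $2$ respectively.

Property (R2) extends from $Q\in\mathcal C$ to any finite union of intervals $X$. To see this, apply it to the maximal cells among the pieces contained in $X$, which are disjoint.

For a selected piece $P$, let $m(P)=\lceil(\varphi(Z)-\varphi(P))/h\rceil$. By (12),

$$\varphi(P)\le\varphi(Z)-h,\qquad\text{and hence}\qquad h\,m(P)\le2\,(\varphi(Z)-\varphi(P)). \tag{13}$$

By (11), every selected piece containing $P$ has layer less than $m(P)$. Note also that $m(P)\le M$.

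Let $Y\subseteq Z$ be a cell. A selected piece $P\subseteq Y$ is *crowded in $Y$* if more than $3\gamma(m(P)+\kappa)$ selected pieces $P'$ satisfy $P\subseteq P'\subseteq Y$. A set $X\subseteq Y$ is *$\eta$-thin in $Y$* if $|X\cap J|\le\eta|J|$ for every initial or final subinterval $J$ of $Y$.

**Lemma 6.** *The union of the pieces crowded in $Y$ is $\delta$-thin in $Y$.*

*Proof.* For a cell $U$, let $n_k^U(t)$ count the selected pieces of layer $k$ that lie in $U$ and contain $t$. Pieces with a common point are nested. Applying (R2) $s$ times therefore gives

$$\int_U(n_k^U)^s\le s!\sum_{U\supseteq P_1\supseteq\dots\supseteq P_s}|P_s|\le s!\,\gamma^s|U|,$$

where the sum is over selected pieces of layer $k$. Hence $\int_U\exp(n_k^U/2\gamma)\le2|U|$.

We claim that for every cell $U$ and all $0\le k\le m$,

$$\int_U\exp\Big(\frac{n_k^U+\dots+n_{m-1}^U}{2\gamma}\Big)\le2^{m-k}|U|. \tag{14}$$

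We use downward induction on $k$. The case $k=m$ is trivial. Let $V$ range over the maximal cells among the selected pieces in $U$ of layers $k+1,\dots,m-1$. By Observation 1, a piece of layer $k$ that meets $V$ contains $V$. So $n_k^U$ is constant on $V$. For $k<j<m$, the function $n_j^U$ equals $n_j^V$ on $V$ and vanishes outside these cells. By induction, the integral is at most $2^{m-k-1}\int_U\exp(n_k^U/2\gamma)$. This proves (14).

Now let $U\subseteq Y$ be a cell that shares an endpoint with $Y$. Suppose $t\in U$ lies in a piece $P$ crowded in $Y$, and put $m=m(P)$. A piece counted for $P$ that is not inside $U$ contains $U$, and so has that same endpoint. By (R3), there are at most $\gamma m$ such pieces. Thus

$$n_0^U(t)+\dots+n_{m-1}^U(t)>2\gamma(m+\kappa).$$

By (14) and Markov's inequality, such times $t$ have total measure at most

$$\sum_{m\ge1}2^me^{-m-\kappa}|U|\le3e^{-\kappa}|U|\le\delta|U|/2.$$

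Every initial or final subinterval of $Y$ lies in such a cell $U$ of at most twice its length. □

### 3.3. The recursion

We build a rooted tree $T_h$ of cells for each $h=1/M,2/M,4/M,\dots,1$, in this order. Its root is $Z_0$. The *candidates* of a node $Z$ are:

- **(a)** the pieces of $y^{Z,h}$ that are crowded in $Z$;
- **(b)** the nodes $Q$ of any tree $T_{h'}$ with $h'<h$ such that the parent of $Q$ in $T_{h'}$ lies in $Z$ and $\varphi(Q)\le\varphi(Z)-h/4$.

The children of $Z$ are the maximal cells among its candidates. They are disjoint proper subcells of $Z$ and belong to $\mathcal C$, so each tree has polynomial size. By (13) and (b), the level drops by at least $h/4$ from a node to each child.

**Lemma 7.** *In $T_h$, the union of the children of a node $Z$ is $hM\delta$-thin in $Z$.*

*Proof.* We use induction on $h$. The candidates of type (a) form a $\delta$-thin set by Lemma 6.

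For $h'<h$, consider the maximal nodes of $T_{h'}$ contained in $Z$. They are disjoint, and every candidate from $T_{h'}$ lies in a child of one of them. An initial subinterval of $Z$ meets each of them in an initial subinterval, and likewise for final subintervals. So these candidates form an $h'M\delta$-thin set. Finally, $\delta+\sum_{h'<h}h'M\delta=hM\delta$. □

In particular, the children of a node fill at most half of it. Hence the nodes in the subtree of $Z$ have total length at most $2|Z|$.

The *home* of a large task of height $h$ is the deepest node $Z$ of $T_h$ that contains its window. The task takes its option from $y^{Z,h}$. We call it *displaced* if, for some child $Y$ of $Z$, a piece of this option lies in a child of $Y$ or is crowded in $Y$ with respect to $y^{Z,h}$. Otherwise it is *kept*.

**Lemma 8.** *The displaced tasks can be scheduled with peak at most $24L$, each receiving at least $(1-\varepsilon)W_i$. Their consumption is at most twice the total length of the non-root nodes of all trees.*

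*Proof.* For each displaced task $i$, fix a child $Y$ and a piece $P_i$ as in the definition. Consider the tasks of height $h$ attached to one $Y$. By Lemmas 6 and 7, their pieces $P_i$ lie in a set that is $2M\delta$-thin in $Y$.

The window of $i$ contains $P_i$ but is not contained in $Y$. So it contains the initial subinterval of $Y$ that ends with $P_i$, or the final subinterval that begins with $P_i$. We treat the tasks of the first kind. The others are symmetric.

Let $s_i$ be the length of this initial subinterval. Run the tasks one after another from the left end of $Y$, by nondecreasing $s_i$. Task $i$, with option $o$, runs for time $M|I_o|\le2KM|P_i|$ at the constant rate

$$b_i^{\min}+(\rho_o-b_i^{\min})/M\le\min\{3h,1\}.$$

By concavity and nonnegativity, the efficiency at this rate is at least $f_i(\rho_o)/M$. So the task receives at least $(1-2/K)W_i$.

There are at most $M$ layers. By (R2), task $i$ finishes at distance at most

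$$2KM\sum_{j:\,s_j\le s_i}|P_j|\le2KM\cdot M\gamma\cdot2M\delta\,s_i=s_i$$

from the left end of $Y$. It therefore runs inside both $Y$ and its window.

Each non-root node carries two such queues, which gives the consumption bound. A time lies in at most $4/h$ non-root nodes of $T_h$. So each height contributes at most $(4/h)\cdot2\cdot3h=24$ to the peak. □

### 3.4. The kept tasks

**Lemma 9.** *The options of the kept tasks have volume bound $4\gamma L$.*

*Proof.* Fix $Q\in\mathcal C$ and a height $h$. If a kept task has a piece inside $Q$, its home either contains $Q$ or is strictly contained in $Q$.

The nodes containing $Q$ form a path. Only the last two can be such homes, because for any earlier node $Q$ lies in a grandchild. Each of the two contributes at most $\gamma|Q|$, by (R1). A node $Z\subsetneq Q$ contributes at most $\gamma|Z|$, and these nodes have total length at most $2|Q|$. □

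**Lemma 10.** *At any time $t$, the kept tasks with $t\in I_o$ have total height at most $24\gamma L+192\gamma\kappa$.*

*Proof.* **One height.** Fix $h$, and let $Z_0\supset Z_1\supset\dots\supset Z_q$ be the nodes of $T_h$ that contain $t$. Put $\varphi_j=\varphi(Z_j)$, with $\varphi_j=0$ for $j>q$. Every task of height $h$ to be counted has its home among these nodes. Call $j$ *active* if $Z_j$ is the home of at least one such task, and let $a_h$ be the number of active indices.

Fix an active $j$, and consider the pieces $P\ni t$ of the kept tasks with home $Z_j$. If $Z_{j+2}$ exists, none of them lies in $Z_{j+2}$, so they all contain it. In either case $\varphi(P)\ge\varphi_{j+2}$.

Split these pieces into those contained in $Z_{j+1}$ and the rest. The first part is empty if $j=q$.

- A smallest piece of the first part is not crowded in $Z_{j+1}$, because its task is kept.
- A smallest piece of the second part is not crowded in $Z_j$, because it lies in no child of $Z_j$.

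All pieces of a part contain its smallest piece. By (13), the two parts together have total height at most $6\gamma\big(2(\varphi_j-\varphi_{j+2})+\kappa h\big)$. Summing over the active indices gives at most $24\gamma+6\gamma\kappa h\,a_h$. It remains to prove

$$\sum_hh\,a_h\le32. \tag{15}$$

**Steep nodes.** Call a node $Z\ni t$ of $T_h$ *steep* if some cell $P\in\mathcal C$ with $t\in P\subseteq Z$ satisfies $\varphi(P)\le\varphi(Z)-h/2$ and is not strictly contained in a child of $Z$. We call $P$ a witness.

Let $j$ be active, and let $P$ be one of the pieces above. Then $\varphi(P)\le\varphi_j-h$, and one of three cases holds.

- If $P$ lies in no child of $Z_j$, then $Z_j$ is steep with witness $P$.
- If $P\subseteq Z_{j+1}$ and $\varphi_{j+1}\le\varphi_j-h/2$, then $Z_j$ is steep with witness $Z_{j+1}$.
- Otherwise $Z_{j+1}$ is steep with witness $P$.

So $a_h$ is at most twice the number of steep nodes of $T_h$.

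**Comparing heights.** To a steep node $Z$ of $T_h$, associate the interval of levels

$$D(Z)=\big(\varphi(Z)-h/2,\ \varphi(Z)-h/4\big]\subseteq(0,1].$$

The intervals of one tree are disjoint, since levels drop by at least $h/4$ along it.

Let $h'<h$. We claim that at most one node of $T_{h'}$ containing $t$ has its level in $D(Z)$. Suppose $Q\subsetneq Q'$ are two such nodes, and let $P$ be a witness for $Z$. All these cells contain $t$, so monotonicity of $\varphi$ gives

$$P\subsetneq Q\subsetneq Q'\subsetneq Z.$$

The parent of $Q$ lies in $Q'$, so $Q$ is a candidate of type (b) for $Z$. Then $P$ is strictly contained in a child of $Z$, a contradiction.

Now suppose that $Z'$ is steep in $T_{h'}$ and that $D(Z')$ meets $D(Z)$. Then $\varphi(Z')$ lies in $D(Z)$, or less than $h'/2$ above it. By the claim, at most one node has the first property. At most two have the second, since their levels are at least $h'/4$ apart. So the intervals of lower heights that meet $D(Z)$ have total length at most $3\sum_{h'<h}h'/4\le3|D(Z)|$.

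Scan all the intervals by nonincreasing height, and retain an interval if it is disjoint from those already retained. The retained intervals have total length at most 1. Every other interval meets a retained one of greater height. The total length of all the intervals is therefore at most 4. So the heights of the steep nodes sum to at most 16, which proves (15). □

### 3.5. Main result

**Theorem 1.** *Consider the CECSP with positive minimum rates and nonnegative, continuous, piecewise linear efficiency functions. It has a deterministic $(\varepsilon,\alpha)$-algorithm, polynomial in the input size and $1/\varepsilon$, with*

$$\alpha=O\Big(\varepsilon^{-2}\min\Big\{\log\log n,\ \log\frac{2B}{\min_ib_i^{\min}}\Big\}\Big).$$

*If $b_i^{\min}\le B/\log n$ for every task, then $\alpha=O(\varepsilon^{-2})$, whatever the maximum rates.*

*Proof.* Schedule the easy tasks as in Section 2.1 and the displaced tasks by Lemma 8. Apply Lemma 2 to the small and kept tasks together. Finish with Lemma 1, and stop each task at energy $(1-\varepsilon)W_i$. The algorithm solves and rounds polynomially many linear programs of polynomial size.

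*Peak.* By Lemmas 5, 9 and 10, and since $b_i^{\min}<2h_i$, Lemma 2 applies with

$$\Gamma=17K+4\gamma L,\qquad \Lambda=O(K\log K)+48\gamma L+384\gamma\kappa.$$

The peak is at most $2+24L+K\Gamma+\Lambda+1=O(K^2L)$. We have $M\le2\log n$ and $M\le2/\min_ib_i^{\min}$, which gives the first bound. If there are no large tasks, then $M=2$, which gives the second.

*Consumption.* The easy tasks and the small tasks consume no more than in the reference. Let $C$ be the cost of $x^{Z_0}$. By Lemma 3, it suffices to show that the large tasks consume at most $C$.

The selections $y^{Z_0,h}$ together cost at most $C$. So the kept tasks with home $Z_0$ consume at most $(1-1/K)C$.

Let $X$ be the union, over all $h$, of the pieces of $y^{Z_0,h}$ crowded in $Z_0$. Such a piece is also crowded in the largest piece of $y^{Z_0,h}$ that contains it. All rates of large tasks are at least $1/M$, so the options in these selections have total length at most $MC$. Lemma 6 now gives $|X|\le\delta MC$.

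By induction on $h$, every non-root node of $T_h$ lies in $X$. The non-root nodes of all trees thus have total length at most $2L|X|$. By (R1) and Lemma 8, the remaining large tasks consume at most

$$(\gamma+2)\cdot2L|X|\le4\gamma M^2\delta\,C\le C/K.$$

The total is at most $C$. Since the reference was an arbitrary feasible solution, the theorem follows. □

## 4. A constant factor and two lower bounds

### 4.1. Quasi-polynomial time

With more running time, the factor no longer depends on $n$. The proof combines Lemmas 2 and 5 with the idea of Im et al. [9] of storing only a coarse summary of the deadlines in a dynamic program.

**Theorem 2.** *Under the assumptions of Theorem 1, there is an $(\varepsilon,O(\varepsilon^{-2}))$-algorithm with running time $N^{\mathrm{poly}(\log n,\,1/\varepsilon)}$, where $N$ is the input size.*

*Proof.* **Aligning the windows.** We use the standard one-third shift. Choose $2^s\ge6\max_id_i$. For a window of length $w$, take the power of two $\lambda\in(3w,6w]$. The sets $\lambda\mathbb Z$ and $\lambda\mathbb Z-2^s/3$ are at distance $\lambda/3>w$. So the window, or its translate by $2^s/3$, lies in a cell of length $\lambda$. Split the tasks accordingly and solve the two parts separately. This at most doubles the peak.

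We may now assume that the *base* of each task, meaning the smallest cell containing its window, is at most six times as long as the window. By Lemmas 2 and 5, it suffices to find a selection for the large tasks with total height at most 2 at every time, volume bound $21K$, and cost at most that of the reference selection.

**A structured selection.** The *shape* of an option is $(\sigma,q,h,\bar\rho)$, where $\bar\rho$ is $\rho_o$ rounded up to a power of two. Its *slot* is its shape together with its interval. If a task has an option of some shape, then every slot of that shape inside its window gives an option of the same cost. The tasks with a given base use only $\mathrm{poly}(K,\log n)$ shapes.

Fix a base and its midpoint $\mu$, which is interior to the windows of all tasks with this base. We divide these tasks into groups, each with a common shape and an interval $J$.

At most $M$ of their reference options have $\mu$ in their interior. Each of these forms its own group, with $J=I_o$. Next, take the tasks whose reference options have a given shape and lie to the right of $\mu$. Number them so that $d_1\le d_2\le\cdots$. The tasks with $2^a\le k<2^{a+1}$ form a group with $J=[\mu,d_{2^a})$. Move task $k$ to the reference slot of task $\lceil k/2\rceil\le2^a$, which lies in $J$. Treat the left side symmetrically, using release dates.

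Each base now has $\mathrm{poly}(K,\log n)$ groups. The interval $J$ of a group contains its slots and lies in all its windows. The cost is unchanged, and every reference slot is used at most twice. So the total height is at most 2, and (9) holds with $\Gamma=20K$ even for the rates $\bar\rho$.

**The dynamic program.** Describe a group by its *request*: its shape, its interval $J$ and its number of tasks. We work on the binary tree obtained from $Z_0$ by halving every cell that strictly contains a member of $\mathcal C$. It has polynomially many nodes, say $\nu$, and no leaf contains a slot. A state of a node $Q$ records three things.

1. The used slots that meet $Q$ without being contained in it. There are at most $4M$, since each reaches an end of $Q$.
2. The requests of strict ancestors that have slots inside $Q$, with the numbers of these slots. Only the nearest $O(\log(Kn))$ ancestors can contribute.
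3. An upper bound $v\le21K|Q|$ on $\sum\bar\rho\,|I|$ over the used slots inside $Q$. It is a multiple of $|Q|/\nu$.

We accept a state only if $v$, plus the contribution to (9) of the slots in item 1 at rates $\bar\rho$, is at most $21K|Q|$. At a leaf we also require that no request is pending and that the total height is at most 2.

The value of a state is the least cost of the tasks whose bases lie in $Q$. To compute it at an inner node, enumerate

- the requests created at $Q$,
- the at most $2M$ slots inside $Q$ that cross its midpoint, each serving one unit of a request,
- the division of the remaining units between the two halves, and
- bounds $v$ for the halves whose sum, together with the volume of the crossing slots, is at most the bound for $Q$.

These choices determine the states of the halves. Add their values to the cost of a cheapest assignment of the tasks with base $Q$ to the new requests. A task may be assigned to a request if it has an option of that shape and its window contains $J$.

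Every solution found gives a selection with total height at most 2 and volume bound $21K$. The structured selection is among those considered, because rounding $v$ upward at all nodes in the subtree of $Q$ adds at most $|Q|$. There are $N^{\mathrm{poly}(K,\log n)}$ states and transitions. □

### 4.2. Lower bounds

Define the *single-task relaxation* as follows. Each $b_i$ may be any convex combination of rate functions satisfying (1)–(4), and (5) is imposed on these combinations. No inequality on the rate function of one task can strengthen it. The nested-window construction known from machine minimization [7] shows that it is too weak for Theorem 1, even with the tolerance.

**Proposition 1.** *There are instances whose single-task relaxation is feasible, but for which every schedule that satisfies (1)–(3) and delivers half of each $W_i$ has peak $\Omega(\log n/\log\log n)\,B$.*

*Proof.* Let $B=4$ and let $k$ be a multiple of 4. For each $j=0,\dots,k-1$, divide $[0,1)$ into $k^j$ equal windows. Give each window a task with rate fixed to 1, $f_i(1)=1$ and $W_i=4k^{-j-1}$.

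Averaging each task over $k/4$ disjoint positions gives load $4/k$ for each $j$, so the relaxation is feasible. In a schedule, a task of generation $j<k-1$ runs for at least $2k^{-j-1}$, and thus throughout some window of generation $j+1$. The peak is therefore at least $k$, while $n\le k^k$. □

**Proposition 2.** *Unless P = NP, there is an $\varepsilon>0$ for which no polynomial $(\varepsilon,\alpha)$-algorithm has $\alpha<2$.*

*Proof.* Consider makespan minimization where each job has one processing time and is eligible on a set of consecutive machines. Maack and Jansen [12] show that this problem has no polynomial-time approximation scheme unless P = NP.

Given a target makespan $T$, represent the machines by consecutive intervals of length $T$, separated by gaps of length $\varepsilon T$. Each gap is the window of a separator task of that same duration. Each job becomes a task whose window extends from its first eligible interval to its last. Fix all rates, all efficiencies and $B$ to 1. If makespan $T$ is achievable, this instance is feasible.

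In a schedule of peak below 2, no two tasks overlap. The separators then divide the jobs among eligible machines, with makespan at most $(1+2\varepsilon)T/(1-\varepsilon)$. So such algorithms for all $\varepsilon$, together with binary search on $T$, would give an approximation scheme. □

## 5. Conclusion and further research

For any fixed energy tolerance, variable rates and nonlinear efficiencies can be handled in polynomial time, with capacity $O(\log\log n)\,B$ and no loss in consumption. Two families of inequalities are enough. Volume inequalities control the adjustable part of the rates, and level inequalities control the minimum rates.

Two questions remain open. The first is whether the constant factor of Theorem 2 can be reached in polynomial time. The second is whether Theorem 1 has an analogue with no tolerance. Our constants are large, and we have run no experiments. It would be useful to test whether level inequalities help the event-based models of [15] in practice.
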